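# Sleeping Bandits with Drifting Action Sets and Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sleeping bandits with adversarial rewards when the available sets come from unknown distributions that change over time. The benchmark is the best map from available sets to actions. Under a fixed distribution this map is a ranking of the $K$ actions, but under drift it can beat every ranking by a margin linear in the horizon $T$. Let $V$ be the total variation of the sequence of distributions. Existing tools give regret of order $(KT)^{2/3}V^{1/3}$ or $\sqrt{K2^KT}$. We give a polynomial-time algorithm that, knowing only the budget $V$, has regret $O(\sqrt{KT(1+V)}\log(KT))$. This determines the minimax regret, up to one logarithmic factor, as $\min\{T,\sqrt{KT\min\{1+V,2^K\}}\}$. For rougher, $\alpha$-Hölder drift the same algorithm has regret $\tilde O(KT^{1/(1+\alpha)})$, and no bound polynomial in $K$ can have a smaller exponent of $T$.

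## 1. Introduction

In a sleeping bandit problem the learner may only play from a set $S_t\subseteq[K]$ revealed at the start of each round (Kanade et al., 2009; Kleinberg et al., 2010). A retailer, for example, can only recommend what is in stock. The case of adversarial losses and i.i.d. sets is well understood. Neu and Valko (2014) obtained regret $\tilde O((KT)^{2/3})$ efficiently. Saha, Gaillard and Valko (2020) reached the order $\sqrt T$, with a factor $K^2$ for independent availabilities and a factor exponential in $K$ for general ones. The optimal rate $\tilde O(\sqrt{KT})$ is due to Balseiro et al. (2019) when the distribution is known, and to Schneider and Zimmert (2023) when it is not.

Saha et al. compete with all maps from sets to actions, and their proof follows a hypothetical copy of EXP3 on each of the $2^K$ sets. In their model this generality is never needed, since a single ranking is optimal on all sets at once. That is true only because the availability probabilities stay fixed. If they drift, the set $S_t$ carries information about the time $t$, and hence about the losses, and different sets call for different rankings. We ask: *what does it cost to compete with all policies when the availabilities drift?*

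One might expect the rate $V^{1/3}T^{2/3}$, which is optimal when mean rewards drift (Besbes et al., 2014) and is what restarting gives here. We show that the rate is $\sqrt{VT}$.

To our knowledge the question has not been studied. Results for arbitrary availabilities concern other benchmarks, namely rankings (Kleinberg et al., 2010), internal regret (Gaillard et al., 2023) and per-action regret (Nguyen and Mehta, 2024). Work on covariate shift in contextual bandits, such as Suk and Kpotufe (2021), assumes a fixed reward model.

**Contributions**

- We introduce a loss estimator whose total error grows only linearly with the drift. It gives an efficient algorithm with regret $O(\sqrt{KT(1+V)}\log(KT))$, which can also track changing policies (Sec. 3).
- We show that the same algorithm has regret $\tilde O(KT^{1/(1+\alpha)})$ under $\alpha$-Hölder drift (Sec. 4).
- We prove lower bounds that match the first result in $K$, $T$ and $V$, and the second in the exponent of $T$ (Sec. 5).

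## 2. Problem Statement

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1(\cdot)$ for an indicator, and $z_+=\max\{z,0\}$. The total variation distance is $\|P-Q\|=\sum_\omega (P(\omega)-Q(\omega))_+$. The symbol $\tilde O$ hides logarithmic factors. Throughout, $K,T\ge2$.

### 2.1 Setup

Before the game, an adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$ and distributions $P_1,\dots,P_T$ on the nonempty subsets of $[K]$. The learner knows none of them. In round $t$ it sees $S_t\sim P_t$, drawn independently of the past. It then plays $i_t\in S_t$ and observes only $\ell_t(i_t)$. Empty sets can be handled by adding one action with zero loss, available exactly when no other is.

We consider two kinds of drift.

**Bounded variation.** The drift is measured by $V=\sum_{t<T}\|P_{t+1}-P_t\|$. If the actions are available independently, with probabilities $a_{t,i}$, then $V\le\sum_{t,i}|a_{t+1,i}-a_{t,i}|$.

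**Rough drift.** For some $H>0$ and $\alpha\in(0,1]$,
$$\|P_t-P_s\|\le H\,(|t-s|/T)^\alpha\qquad\text{for all } s,t\in[T].\tag{1}$$

### 2.2 Objective

A policy is any map $\pi$ with $\pi(S)\in S$. For a sequence of policies $\pi_{1:T}$, define
$$R_T(\pi_{1:T})=\mathbf E\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(\pi_t(S_t))\big),\qquad U=\sum_{t<T}P_t\{S:\pi_{t+1}(S)\ne\pi_t(S)\}.$$
The regret $R_T$ is the maximum of $R_T(\pi_{1:T})$ over constant sequences, for which $U=0$. This is the definition of Saha et al.

**Remark 1 (rankings are not enough).** Let $T$ be even and $K=3$. Actions 1 and 2 are always available, with $\ell_t(1)=\mathbf 1(t>T/2)$ and $\ell_t(2)=\mathbf 1(t\le T/2)$. Action 3 has loss 1 and is available with probability $t/T$, so $V<1$. Every ranking has expected loss at least $T/2$. The policy that plays 2 when 3 is available, and 1 otherwise, has expected loss $T/4$.

**Remark 2 (what existing tools give).** One can restart EXP4 over the $K!$ rankings every $\beta$ rounds. If the distribution were frozen within a block, a ranking would be optimal there. Unfreezing it changes the loss of any policy by at most $\beta$ times the variation in the block. The regret is therefore $\tilde O(KT/\sqrt\beta+\beta V)$, which optimizes to $\tilde O(K\sqrt T+(KT)^{2/3}V^{1/3})$, and the running time is exponential.

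One can instead run a separate EXP3 on each set, with a common learning rate. Summing the standard bounds gives $R_T\le\sqrt{2^{K+1}KT\ln K}$.

## 3. Proposed Algorithm: Bounded Variation

**Algorithm description.** The only parameter is $M=2^m$, with $m\ge1$. Put
$$\eta=1/M,\qquad \rho=1/M^2,\qquad L=m+1,\qquad\lambda=\log_2(2KM).$$
For each *level* $k\in\{0,\dots,m\}$, put $x_k=2^{-k}$ and $n_k=Mx_k$.

Every set $S$ has its own distribution $q_t^S$ on $S$. These distributions are never stored (Sec. 3.1). A *record* is a triple $A=(t,i,k)$ consisting of a round, an action and a level. Define
$$\mathcal C_A=\{S\ni i:\ x_k/2<q_t^S(i)\le x_k\},\qquad g_A(S)=\mathbf 1(S\in\mathcal C_A)\,\frac{q_t^S(i)}{x_k}.\tag{2}$$
Thus $g_A$ takes values in $(1/2,1]$ on $\mathcal C_A$ and vanishes elsewhere.

The record $A$ is *opened* at the end of round $t$ if $i_t=i$ and $S_t\in\mathcal C_A$. While it is open, it charges the observed loss to the sets in $\mathcal C_A$ once per round. Writing $\mathcal O_\tau$ for the records open at the start of round $\tau$, the estimate and the update are
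$$\hat\ell_\tau^S(i)=\sum_{A=(t,i,k)\in\mathcal O_\tau}\mathbf 1(S\in\mathcal C_A)\,\frac{\ell_t(i)}{x_k}\,\min\Big\{1,\frac{q_t^S(i)}{q_\tau^S(i)}\Big\},\tag{3}$$
$$q_{\tau+1}^S(i)=(1-\rho)\,\frac{q_\tau^S(i)e^{-\eta\hat\ell_\tau^S(i)}}{\sum_{j\in S}q_\tau^S(j)e^{-\eta\hat\ell_\tau^S(j)}}+\frac{\rho}{|S|}.\tag{4}$$

> **Algorithm 1: Drifting-EXP3**
>
> **Input:** $M$. **Initialize:** $q_1^S$ uniform on $S$, and $\mathcal O_1=\emptyset$.
>
> **For** $\tau=1,2,\dots$:
> 1. Receive $S_\tau$, play $i_\tau\sim q_\tau^{S_\tau}$, and observe $\ell_\tau(i_\tau)$.
> 2. Define $q_{\tau+1}^S$ for all $S$ by (3) and (4).
> 3. Declare each $A=(t,i,k)\in\mathcal O_\tau$ *matched* with probability $g_A(S_\tau)$, using an independent coin. Close $A$ if it is matched or if $\tau=t+n_k$.
> 4. If $S_\tau\in\mathcal C_{(\tau,i_\tau,k)}$ for some $k$, necessarily unique, open the record $(\tau,i_\tau,k)$.

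*Relation to existing algorithms.* Several ingredients are known.

- Update (4) is Fixed Share (Herbster and Warmuth, 1998), and we use its weighted analysis by Cesa-Bianchi et al. (2012).
- Replacing an inverse probability by a waiting time comes from geometric resampling (Neu and Bartók, 2013) and Counting Asleep Times (Neu and Valko, 2014).
- Schneider and Zimmert (2023) evaluate a frozen policy on fresh sets.
- The minimum in (3) is the delay correction of Jin et al. (2022).

What is new is the use of levels, which serve two purposes.

First, Saha et al. and Schneider and Zimmert divide by an estimate of the overall probability $\sum_SP_t(S)q_t^S(i)$ of playing $i$. This quantity is fragile under drift. Suppose $i$ is played with probability $T^{-1/2}$ on most sets and with probability one on a set of mass $T^{-1/2}$. Removing that mass changes the denominator by a constant factor for all sets, and a unit of variation pays for $\sqrt T$ such changes. We therefore share an observation only among sets that play $i$ with similar probability.

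Second, the deadline $n_k$ is proportional to $x_k$. A set can have nearly $2/x_k$ actions at level $k$, but their records look only $Mx_k$ rounds ahead. The product does not depend on $K$, which is why the final dependence on $K$ is optimal.

**Measuring the drift.** Fix $\pi_{1:T}$. For the analysis we append $M$ rounds with $P_\tau=P_T$ and $\pi_\tau=\pi_T$, in which no record is opened. All records are then closed by the end of round $T+M$. Let $w_\tau(S,j)=P_\tau(S)\mathbf 1(\pi_\tau(S)=j)$. For $A=(t,i,k)$, define
$$b_{A,\tau}=\sum_SP_\tau(S)g_A(S),\qquad d_A=\max_{t\le\tau\le t+n_k}(b_{A,t}-b_{A,\tau}),$$
$$u_{A,\tau}=\sum_{S\in\mathcal C_A}w_\tau(S,i),\qquad d^\pi_A=\max_{t\le\tau\le t+n_k}(u_{A,\tau}-u_{A,t}).$$
Sums over $A$ run over all $KTL$ triples with $t\le T$, opened or not. Put
$$D=\mathbf E\sum_Ad_A,\qquad \bar D=\mathbf E\sum_Ax_kd_A,\qquad D^\pi=\mathbf E\sum_Ad_A^\pi .$$

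**Lemma 1 (drift).** *We have $\sum_\tau\|w_{\tau+1}-w_\tau\|\le V+U$, and*
$$D\le2LMV,\qquad\bar D\le2MV,\qquad D^\pi\le M(V+U).$$

**Theorem 2 (Drifting-EXP3: regret).** *For every $M$ and every sequence of policies,*
$$R_T(\pi_{1:T})\le 50\log_2(2KM)\Big(\frac{KT}{M}+M(1+V+U)\Big).$$
*In particular, given any $B\ge V+U$, one can choose $M$ from $K,T,B$ so that*
$$R_T(\pi_{1:T})\le150\log_2(4KT)\sqrt{KT(1+B)}.$$

*Proof.* Assume $M\le T$, since otherwise the first bound exceeds $T$. As in Saha et al., we begin with a deterministic inequality for each set. Let
$$h_\tau^S=\sum_{i\in S}q_\tau^S(i)\,\hat\ell_\tau^S(i)\,e^{-\eta\hat\ell_\tau^S(i)},$$
and let $Z$ be the denominator in (4). Since $1-e^{-z}\ge ze^{-z}$, we have $-\ln Z\ge1-Z\ge\eta h_\tau^S$. Dropping the last term of (4) and using $-\ln(1-\rho)\le2\rho$ gives, for $j\in S$,
$$h_\tau^S-\hat\ell_\tau^S(j)\le M\ln\frac{q_{\tau+1}^S(j)}{q_\tau^S(j)}+\frac2M .$$
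Moreover $0\le-\ln q_\tau^S(j)\le\ln(KM^2)\le2\lambda$, and $2(T+M)\le KTL$. Summing by parts, for any probability distributions $v_1,\dots,v_{T+M}$ on pairs $(S,j)$ with $j\in S$,
$$\sum_{\tau=1}^{T+M}\sum_{S,j}v_\tau(S,j)\big(h_\tau^S-\hat\ell_\tau^S(j)\big)\le2\lambda M\Big(1+\sum_\tau\|v_{\tau+1}-v_\tau\|\Big)+\frac{KTL}{M}.\tag{5}$$

Three lemmas connect (5) with the true losses. Call $A=(t,i,k)$ *stable* if $d_A\le b_{A,t}/2$. Let $W_A$ be the number of rounds $\tau$ with $A\in\mathcal O_\tau$. If $A$ is opened, define its *interference* by
$$I_A=\sum_{r=t}^{t+W_A}\ \sum_{(t',i,k')\in\mathcal O_r}\frac1{\max\{x_k,x_{k'}\}},\tag{6}$$
where the inner sum is over open records of the same action $i$. If $A$ is not opened, put $I_A=0$. Let $\mathcal I=\mathbf E\sum_{A\text{ stable}}I_A$.

**Lemma 3 (the learner's loss).**
$$\mathbf E\sum_{t=1}^T\ell_t(i_t)\le\mathbf E\sum_{\tau=1}^{T+M}\sum_SP_\tau(S)h_\tau^S+\frac{2KTL}{M}+2\bar D+\frac{2\mathcal I}{M}.$$

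**Lemma 4 (the comparator's loss).**
$$\mathbf E\sum_{\tau=1}^{T+M}\sum_{S,j}w_\tau(S,j)\hat\ell_\tau^S(j)\le\mathbf E\sum_{t=1}^T\ell_t(\pi_t(S_t))+2D+D^\pi .$$

**Lemma 5 (interference).** $\mathcal I\le23KTL+10LM\bar D$.

All the lemmas are proved in Appendix A. Since $L\ge2$, Lemmas 3–5 give
$$R_T(\pi_{1:T})\le\mathbf E\sum_{\tau,S,j}w_\tau(S,j)\big(h_\tau^S-\hat\ell_\tau^S(j)\big)+\frac{48KTL}{M}+21L\bar D+2D+D^\pi.\tag{7}$$
By (5) with $v=w$ and Lemma 1, the right side is at most
$$2\lambda M(1+V+U)+\frac{49KTL}{M}+46LMV+M(V+U).$$
The first claim follows from $L\le\lambda$.

The second claim is trivial if $K(1+B)\ge T$. Otherwise $M^*=\sqrt{KT/(1+B)}$ lies in $[2,T]$, and we take the power of two $M\in[M^*,2M^*)$. ∎

A constant amount of drift therefore leaves the i.i.d. rate $\tilde O(\sqrt{KT})$ intact, even though it can make the benchmark much stronger (Remark 1). If no bound on $V$ is known, tuning with $B=0$ still gives $R_T=\tilde O((1+V)\sqrt{KT})$.

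### 3.1 Computational Complexity

**Theorem 6.** *Round $t$ of Algorithm 1 can be carried out with $O(t(K+M))$ arithmetic operations and $O(K+t)$ memory. If $K(1+B)<T$ and $M$ is tuned as in Theorem 2, the expected number of operations per round is $O(KT)$.*

*Proof.* Store each opened record with its loss and its closing time. On receiving $S_t$, run (3)–(4) from round 1 for the single set $S=S_t$, keeping the value $q^S_{t'}(i)$ for each stored record $(t',i,k)$. This yields $q_t^{S_t}$ and every $g_A(S_t)$ needed in Step 3.

Step $r$ of this recursion costs $O(K+|\mathcal O_r|)$. At most one record is opened per round and each lasts at most $M$ rounds, so $|\mathcal O_r|\le M$. By (11) below and Lemma 1, $\mathbf E\sum_r|\mathcal O_r|\le2KT+2M^2V$, which is $O(KT)$ for the tuned $M$. ∎

## 4. Proposed Algorithm: Rough Drift

Under (1) the variation can be of order $HT^{1-\alpha}$, so Theorem 2 only gives the exponent $1-\alpha/2$. However, a record is affected by how far the distribution moves during its life, and not by the length of the path. The same algorithm therefore does better.

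**Theorem 7.** *Suppose $\|P_t-P_s\|\le1/M$ whenever $|t-s|\le M$. Then Algorithm 1 satisfies*
$$R_T\le100\log_2(2KM)\Big(\frac{KT}M+M\Big).$$
*Consequently, under (1), one can choose $M$ from $K,T,H,\alpha$ so that*
$$R_T=\tilde O\big(\sqrt{KT}+K(HT)^{1/(1+\alpha)}\big).$$

*Proof.* Assume $M\le T$ and fix a policy $\pi$. Both $b_{A,\tau}$ and $u_{A,\tau}$ are $P_\tau$-expectations of $[0,1]$-valued functions that do not depend on $\tau$. Hence $d_A,d_A^\pi\le1/M$, which gives $D,D^\pi\le KTL/M$ and $\bar D\le2KT/M$. The last four terms of (7) thus total at most $93KTL/M$.

For the first term, cut $[T+M]$ into blocks of $M$ rounds, the last possibly shorter. Let $v_\tau$ be the value of $w$ in the first round of the block containing $\tau$. Then
$$\|v_\tau-w_\tau\|\le\frac1M,\qquad\sum_\tau\|v_{\tau+1}-v_\tau\|\le\frac{2T}{M^2}.$$
Both $h_\tau^S$ and $\hat\ell_\tau^S(j)$ lie in $[0,Y_\tau]$, where $Y_\tau=\sum_{(t,i,k)\in\mathcal O_\tau}1/x_k$. By (10) below,
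$$\mathbf E\sum_\tau Y_\tau=\mathbf E\sum_A\frac{W_A}{x_k}\le KTL+M\bar D\le2KTL.$$
Replacing $w$ by $v$ in (7) therefore costs at most $\frac2M\mathbf E\sum_\tau Y_\tau\le4KTL/M$. Now (5) gives
$$R_T\le\frac{98KTL}{M}+2\lambda M+\frac{4\lambda T}{M},$$
which proves the first claim.

Under (1), the hypothesis holds when $M\le M_0:=(T^\alpha/H)^{1/(1+\alpha)}$. Note that $T/M_0=(HT)^{1/(1+\alpha)}$. If $M_0<2$, the second claim is trivial. Otherwise take the largest power of two $M\le\min\{M_0,\sqrt{KT}\}$. ∎

For $\alpha=1/2$ this gives the exponent $2/3$, whereas both Theorem 2 and restarted EXP4 give $3/4$.

## 5. Lower Bounds

**Theorem 8.** *There is a universal constant $c>0$ such that the following hold for every learner, even one that knows $P_1,\dots,P_T$.*

*(a) For every $V\ge0$, some instance with independent availabilities and variation at most $V$ forces*
$$R_T\ge c\min\Big\{T,\ \sqrt{KT\min\{1+V,\,2^K\}}\Big\}.$$

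*(b) Let $K\ge4$ and $\Psi=K^{\alpha/(1+\alpha)}(HT)^{1/(1+\alpha)}$. If $8K\le\Psi\le\min\{T,K2^{K-1}\}$, some instance satisfying (1) forces $R_T\ge c\Psi$.*

The proof, in Appendix B, places independent copies of the standard hard bandit instance on distinct sets.

Together with Theorem 2 and the per-set EXP3 of Remark 2, part (a) gives the minimax regret up to a factor $O(\log(KT))$ for all $K$, $T$ and $V$. The rate is the same for independent and general availabilities, and for known and unknown distributions. The factor $\sqrt{2^K}$, which is avoidable for i.i.d. sets, becomes necessary for long horizons exactly when $V$ is of order $2^K$ or more.

With $\alpha=1$, part (b) shows that Theorem 2 is also tight for Lipschitz drift. With $\alpha<1$, $H=1$ and $K=\lceil\log_2T\rceil$, it shows that no bound polynomial in $K$ can improve on the exponent $1/(1+\alpha)$.

## 6. Conclusion and Future Work

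We determined, up to a logarithmic factor, the cost of competing with all policies when the availabilities have bounded variation. Gradual drift of total size $V$ costs essentially the same as $V$ abrupt changes, and the rate is attained in polynomial time.

Three questions remain. The optimal tuning uses a bound on $V$, and we do not know whether this can be avoided. For $\alpha<1$, the upper and lower bounds differ by a factor $K^{1/(1+\alpha)}$. Finally, each round of our algorithm replays the history, whereas $O(K)$ time per round suffices for i.i.d. sets.

## A. Appendix for Sec. 3

Let $\mathcal H_t$ be the history up to the end of round $t$, including all coins. The objects $\mathcal O_t$, $q_t^S$ and $\hat\ell_t^S$ are $\mathcal H_{t-1}$-measurable. For $A=(t,i,k)$, so are $g_A$, all the $b_{A,\tau}$ and $u_{A,\tau}$, and the event that $A$ is stable.

Given $\mathcal H_{t-1}$, the record $A$ is opened with probability
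$$\sum_{S\in\mathcal C_A}P_t(S)q_t^S(i)=x_kb_{A,t}.$$
Afterwards $g_A$ stays fixed, while the sets and coins are fresh. So if $A\in\mathcal O_\tau$, it is matched in round $\tau$ with probability $b_{A,\tau}$ given $\mathcal H_{\tau-1}$. For $t<\tau\le t+n_k$ this gives
$$\Pr(A\in\mathcal O_\tau\mid\mathcal H_{t-1})=x_kb_{A,t}\,s_{A,\tau},\qquad s_{A,\tau}:=\prod_{t<r<\tau}(1-b_{A,r}).\tag{8}$$
By telescoping,
$$\sum_{\tau=t+1}^{t+n_k}s_{A,\tau}b_{A,\tau}\le1.\tag{9}$$
On this range of $\tau$ we have $b_{A,t}\le b_{A,\tau}+d_A$. If $A$ is stable, we also have $b_{A,t}\le2b_{A,\tau}$. Summing (8) over $\tau$ therefore yields
$$\mathbf E[W_A\mid\mathcal H_{t-1}]\le\begin{cases}x_k(1+Mx_kd_A)&\text{for every }A,\\ 2x_k&\text{for stable }A.\end{cases}\tag{10}$$
Since $\sum_kx_k\le2$, it follows that
$$\mathbf E\sum_\tau|\mathcal O_\tau|=\mathbf E\sum_AW_A\le2KT+M\bar D.\tag{11}$$

### A.1 Proof of Lemma 1

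Changing first the policy and then the distribution shows that
$$\|w_{\tau+1}-w_\tau\|\le P_\tau\{\pi_{\tau+1}\neq\pi_\tau\}+\|P_{\tau+1}-P_\tau\|.$$
Summing over $\tau$ proves the first claim.

Let $\Delta_r(S)=(P_r(S)-P_{r+1}(S))_+$, so that $\sum_{r,S}\Delta_r(S)=V$. Since $0\le g_A\le\mathbf 1_{\mathcal C_A}$,
$$d_A\le\sum_{j=0}^{n_k-1}\sum_{S\in\mathcal C_A}\Delta_{t+j}(S).$$
Fix $t$, $S$ and $0\le j<M$, and consider the pairs $(i,k)$ with $S\in\mathcal C_{(t,i,k)}$ and $n_k\ge j+1$. Their actions are distinct, and each pair satisfies
$$q_t^S(i)>\frac{x_k}2\ge\frac{j+1}{2M}.$$
As $q_t^S$ sums to one, there are at most $2M/(j+1)$ such pairs, and their values $x_k$ sum to at most 2. Summing over $t$ and $S$, and then over $j$,
$$\sum_Ad_A\le V\sum_{j=0}^{M-1}\frac{2M}{j+1}\le2LMV,\qquad\sum_Ax_kd_A\le2MV.$$

Finally,
$$d_A^\pi\le\sum_{r=t}^{t+M-1}\sum_{S\in\mathcal C_A}\big(w_{r+1}(S,i)-w_r(S,i)\big)_+.$$
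For fixed $t$, the sets $\mathcal C_{(t,i,k)}\times\{i\}$ are disjoint. The sum of the right side over $(i,k)$ is thus at most $\sum_{r=t}^{t+M-1}\|w_{r+1}-w_r\|$. Summing over $t$ gives $D^\pi\le M(V+U)$. ∎

### A.2 Proof of Lemma 3

Fix $A=(t,i,k)\in\mathcal O_\tau$ and $S\in\mathcal C_A$. For $t\le r\le\tau$, write
$$q_r=q_r^S(i),\qquad z_r=\hat\ell_r^S(i),\qquad y_r=\min\{1,q_r/q_t\}.$$
Expand the factor $\hat\ell^S_\tau(i)$ of $h_\tau^S$ using (3), leaving the exponential as it is. The record $A$ contributes
$$\ell_t(i)\,g_A(S)\,y_\tau e^{-\eta z_\tau}\ \ge 0.$$

We bound $y_\tau e^{-\eta z_\tau}$ from below, uniformly in $S$. The denominator in (4) is at most one, so $q_{r+1}\ge(1-\rho)q_re^{-\eta z_r}$. Hence
$$y_{r+1}\ge(1-\rho)y_re^{-\eta z_r}\ge y_r-\eta y_rz_r-\rho.$$
Since $y_t=1$ and $\rho(\tau-t)\le1/M$,
$$y_\tau e^{-\eta z_\tau}\ge1-\frac1M-\eta\sum_{r=t}^\tau y_rz_r.$$
Let $A'=(t',i,k')\in\mathcal O_r$ with $S\in\mathcal C_{A'}$. We have $q_{t'}^S(i)\le x_{k'}$ and $q_t>x_k/2$, so $A'$ contributes to $y_rz_r$ at most
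$$\frac1{x_{k'}}\min\Big\{1,\frac{q_{t'}^S(i)}{q_t}\Big\}\le\frac2{\max\{x_k,x_{k'}\}}.$$
Therefore $y_\tau e^{-\eta z_\tau}\ge1-1/M-2\eta I_{A,\tau}$, where $I_{A,\tau}$ is the sum (6) stopped at $r=\tau$.

Average over $S\sim P_\tau$ and discard the unstable records:
$$\sum_SP_\tau(S)h_\tau^S\ge\sum_{A\in\mathcal O_\tau\text{ stable}}\ell_t(i)\,b_{A,\tau}\Big(1-\frac1M-2\eta I_{A,\tau}\Big).$$
Every term is $\mathcal H_{\tau-1}$-measurable, and $b_{A,\tau}$ is the conditional probability that $A$ is matched in round $\tau$. In expectation we may therefore replace $b_{A,\tau}$ by the indicator of that event, on which $I_{A,\tau}=I_A$. At most $T$ records are opened and each is matched at most once, so
$$\mathbf E\sum_{\tau,S}P_\tau(S)h_\tau^S\ge\mathbf E\sum_{A\text{ stable and matched}}\ell_t(i)-\frac TM-\frac{2\mathcal I}M.$$

The sum on the right is $\sum_t\ell_t(i_t)$ with three kinds of rounds left out.

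1. *No record is opened.* This requires $q_t^{S_t}(i_t)\le1/(2M)$. The expected number of such rounds is at most $KT/(2M)$.
2. *An unstable record is opened.* For an unstable $A$ this has conditional probability $x_kb_{A,t}\le2x_kd_A$. The expected number of such rounds is at most $2\bar D$.
3. *A stable record is opened and never matched.* For a stable $A$ this has conditional probability at most $x_kb_{A,t}e^{-n_kb_{A,t}/2}\le2x_k/(e\,n_k)\le1/M$. The expected number of such rounds is at most $KTL/M$.

Each omitted round has loss at most one, and $T+KT/2\le KTL$. The lemma follows. ∎

### A.3 Proof of Lemma 4

Bound the minimum in (3) by one. By (8), the contribution of $A=(t,i,k)$ to the left side has conditional expectation, given $\mathcal H_{t-1}$, at most
$$\ell_t(i)\,b_{A,t}\sum_{\tau=t+1}^{t+n_k}s_{A,\tau}u_{A,\tau}.$$
Since $g_A>1/2$ on $\mathcal C_A$, we have $u_{A,\tau}\le P_\tau(\mathcal C_A)\le2b_{A,\tau}$. Using $b_{A,t}\le b_{A,\tau}+d_A$ and then (9),
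$$b_{A,t}\sum_\tau s_{A,\tau}u_{A,\tau}\le\sum_\tau s_{A,\tau}b_{A,\tau}\,(u_{A,\tau}+2d_A)\le u_{A,t}+d_A^\pi+2d_A.$$
For fixed $t$ and $i$ the families $\mathcal C_{(t,i,k)}$ are disjoint, so
$$\sum_{i,k}\ell_t(i)\,u_{(t,i,k),t}\le\sum_SP_t(S)\,\ell_t(\pi_t(S)).$$
Summing over $t$ and taking expectations proves the lemma. ∎

### A.4 Proof of Lemma 5

Let $N_{t,i}$ be the number of records of action $i$ in $\mathcal O_t$, and let $G_{t,i}$ be the number of stable ones among them. Both are $\mathcal H_{t-1}$-measurable. All sums over $t$ below run over $[T]$.

Let $A=(t,i,k)$ be stable and opened. Split the terms of (6) according to the record $A'=(t',i,k')$ that they come from.

- The record $A'=A$ contributes $W_A/x_k$.
- A record with $t'<t$ contributes only if $A'\in\mathcal O_t$. It then contributes at most $(W_A+1)/x_k\le2W_A/x_k$.
- A record with $t'>t$ contributes only if $A\in\mathcal O_{t'}$. It then contributes at most $W_{A'}/x_{k'}$.

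Summing over $A$, and grouping the terms of the third kind by $A'$,
$$\sum_{A\text{ stable}}I_A\le\sum_{A\text{ stable}}(1+2N_{t,i})\frac{W_A}{x_k}+\sum_{A'}G_{t',i}\frac{W_{A'}}{x_{k'}}.$$
Put $\delta_{t,i}=\sum_kx_kd_{(t,i,k)}$. Then $\mathbf E\sum_{t,i}\delta_{t,i}=\bar D$. Also $\delta_{t,i}\le\sum_kx_kb_{(t,i,k),t}\le1$, because the last sum is the conditional probability of opening a record of action $i$ in round $t$. By (10),
$$\mathcal I\le2L\,\mathbf E\sum_{t,i}(1+2N_{t,i})+L\,\mathbf E\sum_{t,i}G_{t,i}+M\,\mathbf E\sum_{t,i}G_{t,i}\delta_{t,i}.\tag{12}$$
By (11), the first term is at most $10KTL+4LM\bar D$.

The other two terms need a tail bound on $G_{t,i}$. Lifetimes of different records are dependent, so we use factorial moments. Fix $i$ and let $\mu_j=\mathbf E\sum_t\binom{G_{t,i}}j$, so that $\mu_0=T$.

Consider $j+1$ stable records of action $i$ that are open in the same round, and let $A=(t,i,k)$ be the one opened last. The other $j$ belong to $\mathcal O_t$, and the whole group is open for at most $W_A$ rounds. Therefore, by (10),
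$$\mu_{j+1}\le\mathbf E\sum_{A=(t,i,k)\text{ stable}}\binom{G_{t,i}}jW_A\le\Big(\sum_k2x_k\Big)\mu_j\le4\mu_j.$$
In particular $\mu_1\le4T$, so the second term of (12) is at most $4KTL$. By the binomial theorem we also get
$$\mathbf E\sum_t(9/8)^{G_{t,i}}=\sum_{j\ge0}8^{-j}\mu_j\le2T.$$

Apply $z\le e^z$ with $z=G_{t,i}\ln(9/8)-\ln M$. Since $1/\ln(9/8)<8.5$ and $\ln M\le L\ln2$,
$$G_{t,i}\le6L+\frac9M\,(9/8)^{G_{t,i}}.$$
As $\delta_{t,i}\le1$, the third term of (12) is at most $6LM\bar D+18KT\le6LM\bar D+9KTL$. Adding the three bounds proves the lemma. ∎

## B. Appendix for Sec. 5

We use the following result of Auer et al. (2002, proof of Theorem 5.1).

> For $k\ge2$ actions and $N\ge1$ rounds there is a $\Delta\in(0,1/4]$ with the following property. Choose a good action uniformly at random. Give it independent Bernoulli$(1/2-\Delta)$ losses, and give the other actions independent Bernoulli$(1/2)$ losses. Then, for every learner, $\Delta$ times the expected number of plays of other actions in $N$ rounds is at least $\frac1{20}\min\{N,\sqrt{kN}\}$.

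Both parts of Theorem 8 use the same scheme. We divide time into $n$ blocks and assign them distinct sets $Z_1,\dots,Z_n$. In block $j$, the losses of the actions in $Z_j$ form an independent copy of the instance above, and all other losses are zero. The comparator maps each $Z_j$ to its good action.

Observations from earlier blocks are independent of the current instance, so the cited result applies within each block. A lower bound on the regret averaged over the random losses then holds for some fixed loss sequence. We also use that a set of $p\ge2$ elements has at least $2^{p-2}$ subsets of size greater than $p/2$.

**Proof of (a).** Let $n=\min\{\lfloor1+V\rfloor,2^{K-2},T\}$, and choose distinct sets $Z_j\subseteq[K]$ with $|Z_j|>K/2$. Use blocks of length at least $T/(2n)$, and let $S_t=Z_j$ throughout block $j$. The availabilities are deterministic, hence independent, and the variation is $n-1\le V$. Summing over the blocks,
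$$R_T\ge\frac n{20}\min\Big\{\frac T{2n},\sqrt{\frac{KT}{4n}}\Big\}=\frac1{40}\min\{T,\sqrt{nKT}\}.$$
Either $n=T$ or $n\ge\frac14\min\{1+V,2^K\}$, and the claim follows in both cases.

**Proof of (b).** Let $\beta_0=KT/\Psi$. Then $K\le\beta_0\le T/8$ and $H(\beta_0/T)^\alpha=K/\beta_0$. Put $\beta=4\lceil\beta_0\rceil$ and $n=\lfloor T/\beta\rfloor$, so that
$$\frac{\Psi}{16K}\le n\le\frac{\Psi}{4K}\le2^{K-3}.$$
Choose distinct sets $Z_j\subseteq\{2,\dots,K\}$ with $|Z_j|\ge K/2$. Block $j$ consists of the rounds in $((j-1)\beta,j\beta]$. In these rounds, let $S_t=Z_j$ with probability
$$\varepsilon_t=\min\big\{1,\ H\,(\operatorname{dist}(t,\beta\mathbb Z)/T)^\alpha\big\},$$
and $S_t=\{1\}$ otherwise. After round $n\beta$, put $\varepsilon_t=0$ and $S_t=\{1\}$.

We check (1). If $s$ and $t$ lie in the same block, or both come after round $n\beta$, then $\|P_t-P_s\|=|\varepsilon_t-\varepsilon_s|\le H(|t-s|/T)^\alpha$. Otherwise $\|P_t-P_s\|=\max\{\varepsilon_t,\varepsilon_s\}$. A multiple of $\beta$ then lies between $s$ and $t$, so the same bound holds.

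Each block contains at least $2\beta_0$ rounds with $\varepsilon_t\ge K/\beta_0$. The number of occurrences of $Z_j$ is thus a sum of independent Bernoulli variables with mean at least $2K$. By Chebyshev's inequality, it is at least $K$ with probability at least $1-2/K\ge1/2$.

Choose $\Delta$ for $k=|Z_j|$ and $N=K$, and condition on the sequence of sets, which is independent of the losses. Every round has nonnegative expected regret. If $Z_j$ occurs at least $K$ times, its first $K$ occurrences contribute at least $K/(20\sqrt2)$. Hence
$$R_T\ge\frac{nK}{40\sqrt2}\ge\frac{\Psi}{640\sqrt2}.\qquad∎$$
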